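# On the Complexity of Bayes-optimal Prediction for Precision–Recall Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction with the largest expected F-measure can be computed in polynomial time under arbitrary label dependence. The same task is NP-hard for the Jaccard index, although this index is an increasing function of the F-measure. This article locates the boundary between the two behaviors for smooth algebraic functions of precision and recall that satisfy a growth condition. Inference is possible in quasi-polynomial time if the measure is linear in the number of true positives, or if it satisfies an explicit second-order inequality, which we call narrow supermodularity. For every other measure, it is NP-hard even to attain an inverse polynomial regret. The criterion is decidable. The positive part rests on a new algorithm that repeatedly halves its Hamming distance to an unknown optimal prediction. Among the consequences, every smooth increasing algebraic transformation of the F-measure is intractable unless it is linear, whereas smooth, strongly convex transformations of the cosine similarity with positive slope admit quasi-polynomial inference.

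**Keywords:** F-measure, Bayes-optimal predictions, regret, multi-label classification, complexity dichotomy, supermodularity

## 1. Introduction

Predictions in multi-label classification, retrieval and segmentation are usually scored by combining precision and recall. Let $y\subseteq[m]$ be the true label set and $h\subseteq[m]$ the prediction. Write
$$t=|y\cap h|,\qquad s=|y|,\qquad k=|h|,\qquad P=t/k,\qquad R=t/s .$$
For a performance measure $M(P,R)$ and a distribution $\Pr$ of label sets, a Bayes-optimal prediction maximizes
$$U(h)=\sum_y \Pr(y)\,M\!\left(\frac{|y\cap h|}{|h|},\frac{|y\cap h|}{|y|}\right). \tag{1}$$

For independent labels, this problem is solved for broad classes of measures by sorting the marginal probabilities (Lewis, 1995; Quevedo et al., 2012; Natarajan et al., 2016). Without independence, the known results concern individual measures. The General F-measure Maximizer (GFM) of Dembczyński et al. (2011) and Waegeman et al. (2014) solves (1) exactly for $F=2PR/(P+R)$. For the Jaccard index $F/(2-F)$, Chierichetti et al. (2010) proved NP-hardness and gave an approximation scheme. Recent work studies the dimension of consistent surrogates for these two measures (Zhang, 2026a,b) and inference for dependent pixels in segmentation (Wang and Dai, 2026).

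Waegeman et al. (2014) showed that optimizing a substitute for the intended measure can be costly. It therefore matters which measures can be optimized directly. We answer this question for a class defined in Section 2. The table gives some instances, with $C=\sqrt{PR}$ the cosine similarity.

| Measure | Bayes-optimal inference |
|---|---|
| Tversky index $t/(t+a(k-t)+b(s-t))$ | polynomial if $a+b=1$, otherwise NP-hard |
| $g(F)$ with $g$ nonlinear | NP-hard |
| $P^aR^b$ | polynomial if $a\le 1\le a+b$, otherwise NP-hard |
| $C/(2-C)$ | quasi-polynomial |

The closest precedent concerns graphs. Kawase and Miyauchi (2018), extending Goldberg (1984), maximize the weight of a subgraph divided by a function of its size. They solve the problem for concave size functions and prove hardness for a certain convex one. Their positive argument also covers the tractable monomials in the table. Dichotomies for valued constraint satisfaction (Thapper and Živný, 2016) do not apply to (1), because every term involves all $m$ variables.

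Our algorithm enumerates small samples from an unknown solution, an idea taken from Arora et al. (1999) and Lipton et al. (2003). There it gives a fixed additive accuracy. Here it is iterated until the solution is identified.

Section 2 sets up the problem and states the dichotomy. Section 3 presents the hardness theorem, and Section 4 describes how far existing methods reach. The new algorithm follows in Section 5, and Section 6 applies the results to particular measures. The longer proofs are collected in an appendix.

## 2. Mathematical Framework and Main Result

We write $\psi(t,s,k)=M(t/k,t/s)$ for real $0\le t\le\min(s,k)$ with $s,k>0$. Subscripts $t,k,P,R$ denote partial derivatives, and $s$ is always held fixed. The *curvature* of $M$ is
$$\kappa=t^2\psi_{tt}=P^2M_{PP}+2PRM_{PR}+R^2M_{RR}.$$

**Definition 2.1** *A measure $M:[0,1]^2\to[0,1]$ is* regular *if it is continuous, semialgebraic over $\mathbb Q$, zero when $PR=0$, and smooth on $(0,1]^2$ with $M_P,M_R>0$ there. A regular measure is* tame *if, for some constant $C_0$, on $(0,1]^2$,*
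$$|(P\partial_P)^i(R\partial_R)^jM|\le C_0M\quad(i+j\le4),\qquad |P\kappa_P|+|R\kappa_R|\le C_0|\kappa| .$$

By Gronwall's inequality, the curvature of a tame measure is identically zero, everywhere positive or everywhere negative. Tversky indices, monomials and power means of nonpositive order are tame, for rational parameters.

**Definition 2.2** *The problem $\mathrm{Bayes}(M)$ takes as input a rational $\varepsilon>0$ and a distribution on subsets of $[m]$, listed as $n$ sets with rational probabilities, where $m,n\ge 2$. It asks for a prediction $h$ with regret $\max_{h'}U(h')-U(h)\le\varepsilon$.*

We assign utility zero when $y$ or $h$ is empty, so the empty outcome can be ignored. Another convention for $y=h=\emptyset$ changes the value of only one candidate.

The tolerance $\varepsilon$ accommodates irrational utilities. All our running times are polynomial in $\log(1/\varepsilon)$, so a rational function $M$ is maximized exactly. If the distribution is given by a sampler, Hoeffding's inequality and a union bound reduce the problem to a list of $n=O(m/\varepsilon^2)$ samples, with high probability.

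Suppose that we enlarge a prediction by labels of which a fraction $q$ is relevant. The utility then changes at the rate $D_q\psi$, where $D_q=\partial_k+q\partial_t$. For $\lambda\in\mathbb R$, put
$$S(q,q')=D_qD_{q'}\psi+\frac{\lambda}{k}\,(D_q\psi+D_{q'}\psi)=A+(q+q')B+qq'T, \tag{2}$$
where
$$A=\psi_{kk}+\frac{2\lambda}{k}\psi_k,\qquad B=\psi_{tk}+\frac{\lambda}{k}\psi_t,\qquad T=\psi_{tt}.$$
We also write $A_q=S(q,q)$ and $B_q=B+qT$, so that $S(q,q')=A_q+(q'-q)B_q$.

**Definition 2.3** *A regular measure is* narrowly supermodular *if there are $\lambda\in\mathbb R$ and $\delta\in(0,1/2]$ such that $S(q,q')\ge0$ at all points with $t>0$, for all $q,q'\in[0,1]$ with $|q-q'|\le\delta$.*

Informally, two groups of labels of similar quality must reinforce each other, up to a first-order correction. Groups of different quality may compete.

**Theorem 2.4** *Let $M$ be tame.*

1. *If $\kappa\equiv0$ or $M$ is narrowly supermodular, then $\mathrm{Bayes}(M)$ can be solved deterministically in time $m^{O(\log m\log n)}$ times a polynomial in the input length.*
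2. *Otherwise $\mathrm{Bayes}(M)$ is NP-hard, even if $1/\varepsilon$ is polynomially bounded.*

This follows from Theorems 3.1, 4.1, 4.2 and 5.3. Unless NP has quasi-polynomial algorithms, the condition in the first part is thus necessary and sufficient for quasi-polynomial inference. It is a first-order statement about the reals, and so it is decidable from a formula for $M$.

We use two groups of standard facts.

**(F1)** A rational-valued supermodular set function $\Phi$ can be maximized in polynomial time from an evaluation oracle (Grötschel et al., 1988). With $O(m)$ such calls, one obtains at most $m+1$ sets that include a maximizer of $\Phi(h)+\nu|h|$ for every real $\nu$ (Eisner and Severance, 1976).

**(F2)** A positive semialgebraic function of $x>0$ lies between $x^a$ and $x^{-a}$ for some $a$ and all small $x$. Continuous semialgebraic functions on compact sets are Hölder continuous, and smooth ones on open sets are analytic (Bochnak et al., 1998). A fixed first-order formula with rational parameters can be decided in polynomial time. A solution can be found and approximated in time polynomial in the input length and the number of digits required (Basu et al., 2006).

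## 3. Measures for Which Inference is Hard

The negative half of the dichotomy does not need tameness.

**Theorem 3.1** *Let $M$ be regular, with $\kappa\not\equiv0$, and not narrowly supermodular. Then $\mathrm{Bayes}(M)$ is NP-hard, even if $1/\varepsilon$ is polynomially bounded.*

The proof, given in the appendix, explains the form of Definition 2.3. The number $\lambda$ is a Lagrange multiplier. If no multiplier exists, two kinds of outcomes can be mixed so that a group of labels is neutral to first order, while any two labels of the group compete. The unconstrained problem (1) can then simulate a cardinality constraint. The restriction $|q-q'|\le\delta$ arises because many exchangeable labels can only be weakly negatively correlated.

## 4. The Reach of Existing Algorithms

### 4.1 Algorithms Based on Sorting

**Theorem 4.1** *If $M$ is regular and $\kappa\equiv0$, then $\mathrm{Bayes}(M)$ is solvable in polynomial time.*

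This is the argument behind GFM. We have $\psi(t,s,k)=t\,\psi(1,s,k)$ for positive integers $s,k$. The best prediction of size $k$ therefore consists of the $k$ labels $i$ with the largest values of $\sum_{y\ni i}\Pr(y)\psi(1,|y|,k)$.

### 4.2 Algorithms Based on Convex Programming

**Theorem 4.2** *If $M$ is regular and narrowly supermodular with $\kappa\le0$, then $\mathrm{Bayes}(M)$ is solvable in polynomial time.*

*Proof.* Extend (1) to $x\in[0,1]^m$ by using $t=\sum_{i\in y}x_i$ and $k=|x|=\sum_ix_i$. The extension is continuous, and it is concave on each polytope $\{|x|=k\}$. Maximize it on each of these polytopes, $k=1,\dots,m$, to accuracy $\varepsilon/2$ by the ellipsoid method.

Since $A_0,A_1\ge0$, the function $|x|^{2\lambda}\,\partial U/\partial x_i$ is nondecreasing in $x_i$. Hence $U$, as a function of $x_i$ alone, is largest at $0$ or at $1$. The coordinates can thus be rounded one at a time without loss. Evaluating $U$ to accuracy $\varepsilon/(8m)$ suffices for the comparisons. ∎

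For positive curvature, the problem for a fixed size is a convex maximization problem, and neither method applies.

## 5. An Algorithm for Narrowly Supermodular Measures

Throughout this section, $M$ is tame and narrowly supermodular with parameters $\lambda,\delta$, and $\kappa>0$. By (F2), we may take $\lambda$ and $\delta$ algebraic. The two lemmas below are proved in the appendix.

**Lemma 5.1** *We have $0<\lambda\le1$. If $\lambda=1$, then $B\equiv0$.*

Consider one outcome $y$, and divide all counts by the size of the prediction that we seek. This leaves $\psi$ unchanged. Suppressing $s$, that prediction corresponds to a point $b=(t_0,1)$ in the $(t,k)$-plane. Its supersets and subsets correspond to *moves*
$$z=(t,k)=(t_0+q\Delta,\;1+\Delta),\qquad q\in[0,1],$$
with $k>0$ and $0\le t\le\min(k,s)$. We give a move the positive weight
$$\omega(k)=\Big(\int_0^1(1+\sigma\Delta)^{-2\lambda}\,d\sigma\Big)^{-1},$$
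which does not depend on the outcome. For some $c_0\in[0,1]$, with $c_0>0$ if $\lambda<1$, the appendix shows that
$$\omega\ge k^\lambda\big(1+c_0\min(\Delta^2,1)\big)\quad(\Delta\ge0),\qquad \omega\le1+\lambda\Delta-c_0\Delta^2\quad(\Delta\le0). \tag{3}$$

We now replace $\psi$ by a proxy that requires only an estimate $\hat t\in[0,\min(1,s)]$ of $t_0$. Let $p_0,\eta>0$ be rational constants, and let $r\in(0,1/2]$. Define the window
$$W=[\hat t-\eta r,\hat t+\eta r]\cap[0,\min(1,s)] .$$
Let $\varphi$ be the convex function that equals $\psi(\cdot,1)$ on $W$ and follows its tangents outside $W$. Put
$$g(t,k)=\begin{cases}\varphi\big(1-(k-t)\big)&\text{if }\hat t>p_0/2\text{ and }A_0(\hat t,1)>A_1(\hat t,1),\\ \varphi(t)&\text{otherwise.}\end{cases} \tag{4}$$
The proxy is a convex function of the number of false positives or of the number of true positives. In both cases it is a supermodular function of the prediction.

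**Lemma 5.2** *If $\lambda<1$, then $p_0$ and $\eta$ can be chosen, depending only on $M,\lambda,\delta$, with the following property. For all $s,r,\hat t$ and $t_0\in W$, there is a number $\mu$ such that every move with $|\Delta|\ge r$ satisfies*
$$\omega(k)\big(\psi(z)-\psi(b)\big)\ \ge\ g(z)-g(b)+\mu\Delta . \tag{5}$$
*If $B\ge0$ everywhere, then (5) holds for all moves, also when $\lambda=1$, with $W=[0,\min(1,s)]$ and $g=\varphi(t)$.*

Inequality (5) has no error term, although $\hat t$ is inexact. The unknown value $t_0$ enters through $\mu$, and after averaging over the outcomes, $\mu$ becomes a single price per predicted label. By (F1), all prices can be tried at once.

---

**Algorithm 1** Distance-halving maximizer

Put $\ell=\lceil32\eta^{-2}\ln(4n)\rceil$. For each $k^*=1,\dots,m$, start with $\mathcal L=\{\emptyset\}$ and $d=k^*$. While $d\ge1$, do the following.

1. Enumerate all $h'\in\mathcal L$, all integers $0\le d'\le d$ and all $(i_1,\dots,i_\ell)\in[m]^\ell$.
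2. For each such choice and each outcome $y$, compute
$$\hat t_y=\frac1{k^*}\Big(|y\cap h'|+\frac{d'}{\ell}\sum_{j=1}^{\ell}\big(\mathbf 1[i_j\in y\setminus h']-\mathbf 1[i_j\in y\cap h']\big)\Big),$$
clipped to $[0,\min(1,|y|/k^*)]$. Form the proxy $g_y$ of (4) with $r=d/(4k^*)$.
3. For each choice, apply (F1) to $\Phi(h)=\sum_y\Pr(y)\,g_y(|y\cap h|/k^*,|h|/k^*)$.
4. Replace $\mathcal L$ by the collection of all sets obtained, and halve $d$.

Return the best set encountered.

---

**Theorem 5.3** *If $\lambda<1$, Algorithm 1 solves $\mathrm{Bayes}(M)$ in time $m^{O(\log m\log n)}$ times a polynomial in the input length. If $B\ge0$ everywhere, in particular if $\lambda=1$, then polynomial time suffices.*

*Proof.* Put $\xi=\varepsilon/(2m)$, and let $h^*$ maximize $U(h)+\xi|h|$ over nonempty sets. Its regret is at most $\varepsilon/2$. Consider the run with $k^*=|h^*|$. We show by induction that $\mathcal L$ contains a set $h'$ with $|h'\triangle h^*|\le d$. This holds at the start, and at the end it gives $h^*\in\mathcal L$.

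Let $d'=|h'\triangle h^*|$. If $d'=0$, the estimates in Step 2 are exact. Otherwise, draw the $i_j$ independently and uniformly from $h'\triangle h^*$. By Hoeffding's inequality, $\hat t_y$ differs from $|y\cap h^*|/k^*$ by more than $\eta r$ with probability at most $2e^{-\ell\eta^2/32}\le1/(2n)$. Some enumerated choice is therefore accurate for every $y$. Fix this choice, and put
$$\Phi_\nu(h)=\Phi(h)+\nu|h|,\qquad \nu=\xi+\sum_y\Pr(y)\mu_y/k^* .$$

Let $h$ be a nonempty subset or superset of $h^*$ with $|h\triangle h^*|\ge d/4$, and put $\Delta=|h|/k^*-1$. Then $U(h)-U(h^*)\le-\xi k^*\Delta$. Since $|\Delta|\ge1/k^*$, (3) gives $(\omega-1)\Delta\ge\lambda/(2k^{*2})$. Averaging (5) over the outcomes yields
$$\Phi_\nu(h)-\Phi_\nu(h^*)\le-\xi k^*(\omega-1)\Delta\le-\frac{\xi\lambda}{2m}. \tag{6}$$
The same bound holds for $h=\emptyset$. To see this, apply (5) to the moves $z=\sigma b$, for which $\psi(z)\le\psi(b)$, and let $\sigma\to0$.

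In the computation, each $g_y$ is replaced by a rational convex sequence within $\xi\lambda/(8m)$ of it. This can be done by approximating its increments and taking running maxima. The left side of (6) stays negative.

Step 3 produces a maximizer $\hat h$ of $\Phi_\nu$. Supermodularity gives
$$\Phi_\nu(\hat h\cup h^*)+\Phi_\nu(\hat h\cap h^*)\ge\Phi_\nu(\hat h)+\Phi_\nu(h^*).$$
Neither term on the left exceeds $\Phi_\nu(\hat h)$, so both are at least $\Phi_\nu(h^*)$. By (6), both $|\hat h\setminus h^*|$ and $|h^*\setminus\hat h|$ are less than $d/4$. This completes the induction.

There are $O(\log m)$ rounds, and each multiplies the size of $\mathcal L$ by at most $(m+1)^2m^\ell$. The final comparison uses values accurate to $\varepsilon/4$.

If $B\ge0$, the second part of Lemma 5.2 gives (6) for all proper subsets and supersets of $h^*$, without any estimates. One application of (F1) for each $k^*$ then finds $h^*$. ∎

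## 6. Application to Particular Measures

### 6.1 Transformations of the F-measure

**Corollary 6.1** *Let $F_\beta=(1+\beta^2)t/(\beta^2s+k)$ with $\beta>0$, and let $M=g(F_\beta)$ be regular. Then $\mathrm{Bayes}(M)$ is NP-hard unless $g$ is linear.*

*Proof.* If $g$ is nonlinear, then $\kappa\not\equiv0$. At any point, $\psi$ is constant along the line of direction $q=F_\beta/(1+\beta^2)\in(0,1)$, so $A_q=0$. Narrow supermodularity would force $B_q=0$. But
$$B_q=\psi_t\Big(\frac\lambda k-\frac1{\beta^2s+k}\Big),$$
and no $\lambda$ makes this vanish for all $s/k$. Theorem 3.1 applies. ∎

The Tversky index with rational $a,b>0$ equals $v/(1+(1-a-b)v)$, where $v=t/(ak+bs)$. It is thus NP-hard to optimize whenever $a+b\ne1$. The case $a=b=1$ is the known result for the Jaccard index.

### 6.2 Monomials

**Corollary 6.2** *For rational $a,b>0$, $\mathrm{Bayes}(P^aR^b)$ is solvable in polynomial time if $a\le1\le a+b$, and is NP-hard otherwise.*

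*Proof.* With $c=a+b$, we have
$$k^2A=a(a+1-2\lambda)\psi,\qquad ktB=c(\lambda-a)\psi,\qquad t^2T=c(c-1)\psi .$$
If $c=1$, use Theorem 4.1. If $a\le1<c$, then $\lambda=a$ gives $A\ge0$, $B=0$ and $T>0$, so Theorem 5.3 applies.

If $c<1$, then $S(1,1)<0$ for small $P$, whatever $\lambda$ is. If $a>1$, then $A\ge0$ forces $\lambda<a$, and $S(0,\delta)<0$ for small $P$. In both cases Theorem 3.1 applies. ∎

Precision and recall thus play different roles: $PR^2$ is tractable, while $P^2R$ is NP-hard.

### 6.3 Transformations of the Cosine Similarity

**Corollary 6.3** *Let $g:[0,1]\to[0,1]$ be smooth and semialgebraic over $\mathbb Q$, with $g(0)=0$, $g'(0)>0$ and $g''>0$ on $[0,1]$. Then $\mathrm{Bayes}(g(\sqrt{PR}))$ is solvable in quasi-polynomial time.*

*Proof.* Put $u=\sqrt{PR}$. The measure is tame, with $\kappa=u^2g''(u)$. Let $\chi=ug''(u)/g'(u)=O(\sqrt P)$, $x=q/P$ and $x'=q'/P$. For $\lambda=5/8$,
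$$\frac{k^2S(q,q')}{ug'(u)}=\frac{1+x+x'}{8}+\chi\big(x-\tfrac12\big)\big(x'-\tfrac12\big).$$
The product $(x-\frac12)(x'-\frac12)$ is at least $-(x+x')/2$, which settles the case $\chi\le1/4$. Otherwise $P$ is bounded away from zero. The product is also at least $-\delta^2/(4P^2)$, so a small $\delta$ suffices. ∎

For $g(u)=u/(2-u)$, the restriction to nearby $q,q'$ is needed. Here $A\ge0$ near $u=0$ forces $\lambda\le3/4$, while $S(0,1)<0$ at $P=R=1$ for every such $\lambda$.

## 7. Discussion

GFM works because the F-measure is linear in the number of true positives. Among tame measures, Theorem 2.4 identifies narrow supermodularity as the only other source of tractability. It also shows that tractability does not depend merely on how a measure ranks predictions against a fixed ground truth, since increasing transformations preserve that ranking.

Three questions remain open. First, our general algorithm is quasi-polynomial, and we do not know whether polynomial time is always possible. We make no claim about its practical speed. Second, Theorem 5.3 uses tameness, whereas the hardness theorem does not. Third, measures that depend on true negatives lie outside our framework.

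## Proofs of Theorems

### Proof of Theorem 3.1

We reduce from the following NP-hard problem (see Alimonti and Kann, 2000): does a given 3-regular graph on $N$ vertices have an independent set of size $j_0$? We may assume that $N$ is large. Choose a prime $N'\in[N,2N]$, and put $\delta=1/N'$.

**Step 1: a witness.** A *type* is a tuple $(t,s,q,q')$ with $0<t<\min(1,s)$, $q,q'\in[0,1]$ and $|q-q'|\le\delta$. At $k=1$, put
$$X=D_qD_{q'}\psi,\qquad Y=D_q\psi+D_{q'}\psi .$$
By homogeneity and continuity, no $\lambda$ satisfies $X+\lambda Y\ge0$ for all types. Both signs of $Y$ occur, since $D_0\psi<0<D_1\psi$. Hence either some type has $Y=0$ and $X<0$, or the lower bound on $\lambda$ from one type exceeds the upper bound from another. In both cases there are two types and weights $p_1,p_2\ge0$ with sum one such that
$$p_1Y_1+p_2Y_2=0,\qquad p_1X_1+p_2X_2\le-\varrho<0 .$$
We also require that $P=t$ and $R=t/s$ lie in $[\varrho,1-\varrho]$ for both types.

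The supremum of the admissible $\varrho$ is a positive semialgebraic function of $\delta$. By (F2), we can take $\varrho=N^{-O(1)}$ and find the witness in polynomial time.

Below, $\Theta$ denotes a bound that is polynomial in $N$ and may grow from line to line. By (F2), on $[\varrho/2,1]^2$ the derivatives of $M$ up to order three, and the reciprocals of $M$, $M_P$ and $M_R$, are at most $\Theta$ in absolute value. Let $L$ be a prime that is a sufficiently large polynomial in $N$. No $\Theta$ depends on $L$.

**Step 2: realizing a type.** Put $\bar q=(q+q')/2$. We construct a random subset of the vertices that contains each vertex with probability $\bar q$ and each pair with probability $qq'$.

Embed the vertices in $\mathbb Z_{N'}$. Draw a size $J$ with mean $N'\bar q$, and take the image of a fixed set of $J$ residues under a uniformly random affine bijection. Two membership indicators then have covariance
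$$\frac{\operatorname{Var}(J)/N'-\bar q(1-\bar q)}{N'-1}.$$
For binomial $J$, this is zero.

Now let $J$ be supported on the integers nearest to $N'\bar q$, and assume by symmetry that $\bar q\le1/2$. The covariance is $-\bar q^2$ if $N'\bar q\le1$, and at most $-1/(4N'^2)$ otherwise. Since $|q-q'|/2\le\min(\bar q,1/(2N'))$, a mixture of the two laws has covariance $-(q-q')^2/4$. Its pair probability is $qq'$.

**Step 3: the instance.** The labels are the $N$ vertices, a *core* $\mathbb Z_L$, and *padding* labels. The distribution is a mixture of five components. Each component has parameters $(t,s)$, rounded to multiples of $1/L$. One of its outcomes consists of:

- the image of a fixed set of $tL$ core labels under a uniformly random affine bijection of $\mathbb Z_L$;
- an independent random set of vertices;
- enough padding labels to bring the size to $sL$.

Every choice of the randomness receives its own padding labels. A padding label therefore has probability at most $1/L$ within a component.

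Components 1 and 2 are the two types, with weights $p_1,p_2$ and the vertex sets of Step 2. Components 3, 4 and 5 use one fixed point with $0<t<\min(1,s)$ and $T\ne0$. In component 3, the vertex set is a uniformly random edge if $T<0$, and a uniformly random non-edge if $T>0$. Its weight is $p_3=c\varrho$ for a small constant $c$. Component 4 contains all vertices and component 5 contains none. Their weights $p_4,p_5$ are chosen next. We normalize the weights at the end.

**Step 4: predictions made of the core and a vertex set $x$.** In each component, all vertices have the same probability $\bar q$. Let $\pi_{ij}$ be the pair probabilities. By Taylor's theorem, the expected utility in the component is
$$\psi+\Big(\frac{D_{\bar q}\psi}{L}+\frac{a'}{L^2}\Big)|x|+\frac1{L^2}\sum_{\{i,j\}\subseteq x}\big(T\pi_{ij}+2\bar q\psi_{tk}+\psi_{kk}\big)+O(\Theta L^{-3}),$$
where $|a'|\le\Theta$ and $a'$ does not depend on $x$. In components 1 and 2, the pair coefficient is $X+O(\Theta/L)$, and $D_{\bar q}\psi=Y/2+O(\Theta/L)$.

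Let $e(x)$ be the number of edges inside $x$. The weighted sum over the components has the form
$$\text{const}+L^{-2}\Big(a|x|-\Gamma\tbinom{|x|}{2}-\gamma\,e(x)\Big)+O(\Theta L^{-3}),\qquad \gamma\ge1/\Theta .$$
The quantity $a-\Gamma(j_0-\frac12)$ is affine in $(p_4,p_5)$. Its two coefficients have opposite signs and order $L$, and its constant term is $O(Lp_3+\Theta)$. It therefore vanishes for some nonnegative weights with $p_4+p_5=O(p_3+\Theta/L)$. For small $c$ and large $L$, we then have $\Gamma\ge\varrho/2$. The utility becomes
$$V-L^{-2}\Big(\tfrac{\Gamma}{2}(|x|-j_0)^2+\gamma\,e(x)\Big)+O(\Theta L^{-3}) \tag{7}$$
with a computable constant $V$.

**Step 5: other predictions are worse.** Let $h$ have vertex set $x$, omit $d$ core labels and contain $j$ padding labels, with $u=(d+j)/L>0$. We compare it, within each component, with the prediction of Step 4 for the same $x$. Let $Z$ be the number of omitted labels that are relevant, and let $Z'$ be the number of predicted padding labels that are relevant. Then
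$$\mathbb EZ=td,\qquad \operatorname{Var}Z\le d,\qquad \mathbb EZ'\le j/L .$$

At $k=1$, we have $t\psi_t+\psi_k=RM_R$ and $\psi_k=-PM_P$. For small $u$, the expected difference in utility is therefore
$$-\frac{d\,RM_R+j\,PM_P}{L}+O\big(\Theta u(u+1/L)\big).$$
This is negative for $u\le u_0$, where $u_0\ge1/\Theta$ does not depend on $L$.

Suppose that $u>u_0$. If $|h|\le L^{3/4}$ or $|h|\ge L^{3/2}$, then recall or precision is at most $\Theta L^{-1/4}$. By Hölder continuity, the utility is at most $\Theta L^{-c'}$ for a constant $c'>0$.

For the remaining sizes, $\mathbb E\big||y\cap h|-t(L-d)\big|\le3\sqrt L$. In the mean, precision and recall are then within $\Theta L^{-1/4}$ of
$$P'=\frac{t(L-d)}{|h|}\le\frac{P}{1+j/L},\qquad R'=R\,(1-d/L).$$
One of $d/L$ and $j/L$ exceeds $u_0/2$, so $M(P',R')\le M(P,R)-1/\Theta$.

For all sizes, Hölder continuity and Jensen's inequality thus bound the expected utility by $M(P,R)-1/\Theta+\Theta L^{-c'}$. The prediction of Step 4 has utility at least $M(P,R)-\Theta/L$, which is larger.

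**Conclusion.** The optimal value is the maximum of (7). It is $V+O(\Theta L^{-3})$ if the independent set exists, and at most $V-1/(\Theta L^2)$ otherwise. The total weight lies in $[1,2]$. Normalize it, and round the probabilities to rationals with total error at most $L^{-3}$. The instance has polynomial size, and the utility of any prediction with regret at most $L^{-3}$ decides the question. ∎

### Proof of Lemma 5.1

From here on, $c$ and $C$ denote positive constants that depend only on $M,\lambda,\delta$ and on constants fixed earlier. Tameness and convexity in $t$ give
$$|t^ik^j\partial_t^i\partial_k^j\psi|\le C\psi\ \ (i+j\le4),\qquad \psi\le t\psi_t,\qquad |tT_t|+|kT_k|\le CT. \tag{8}$$
In particular, $\psi$ and $T$ change by bounded factors when $t$ and $k$ do. From $S(0,\delta)\ge0$ we obtain
$$B\ge-\frac A\delta\ge-\frac{C\psi}{k^2},\qquad \partial_k\log(k^\lambda\psi_t)=\frac{B}{\psi_t}\ge-\frac{Ct}{k^2}. \tag{9}$$

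Fix $t$ and $s$, and let $k\to\infty$. By (8) and (9), $k^\lambda\psi$ stays bounded away from zero. Since $\psi\to0$, we have $\lambda>0$.

Suppose that $\lambda\ge1$. Because $A\ge0$, the negative function $k^{2\lambda}\psi_k$ is nondecreasing. Integrating from infinity gives $\psi=O(k^{1-2\lambda})$, and hence $\lambda=1$.

For $\lambda=1$, the function $k\psi$ is bounded and convex in $k$, so $(k\psi)_k\le0$. Moreover, $D_\delta(k\psi)_k=kS(0,\delta)\ge0$. From a point with $t<\delta k$, follow the direction $\delta$ backwards until $t=0$. There $(k\psi)_k$ tends to zero by (8). Thus $(k\psi)_k=0$ for $t<\delta k$, and by analyticity everywhere. Differentiating in $t$ gives $B\equiv0$. ∎

### Proof of (3)

Put $k=e^{2u}$, $a=1-2\lambda$ and $f(u)=\sinh(u)/u$, with $f(0)=1$. Direct integration gives $\omega=k^\lambda f(u)/f(au)$. The power series of $f$ shows that $f(au)-1\le a^2(f(u)-1)$. This proves the first inequality. We also note that
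$$\omega k^{-\lambda}=1+O(\Delta^2)\qquad(|\Delta|\le1/2). \tag{10}$$

For $\Delta\le0$, Taylor's theorem gives
$$(1+\sigma\Delta)^\lambda\le1+\lambda\sigma\Delta-\tfrac12\lambda(1-\lambda)\sigma^2\Delta^2 .$$
Raising this to the power $-2$ and integrating yields $1/\omega\ge1/(1+\lambda\Delta)+\lambda(1-\lambda)\Delta^2/3$. The second inequality follows. ∎

### Proof of Lemma 5.2

Write $\bar\Delta=\min(|\Delta|,1)$, and let $\tau$ be the right end of $W$. Until the last paragraph, we treat $g=\varphi(t)$ and take $\mu=\psi_k(b)$, which is zero if $t_0=0$.

**Step 1: an identity along the move.** Let $t_0>0$, $z_\sigma=b+\sigma(z-b)$ and $k_\sigma=1+\sigma\Delta$. Integrating $D_q(k^{2\lambda}D_q\psi)=k^{2\lambda}A_q$ twice gives
$$E(z):=\omega\big(\psi(z)-\psi(b)\big)-\Delta D_q\psi(b)=\Delta^2\!\int_0^1\! w(\sigma)A_q(z_\sigma)\,d\sigma\ \ge0, \tag{11}$$
where $w(\sigma)=\omega k_\sigma^{2\lambda}\int_\sigma^1k_{\sigma'}^{-2\lambda}d\sigma'$. Moves that end at $t=0$ are covered by continuity. For $|\Delta|\le1/2$, we have $w(\sigma)=(1-\sigma)(1+O(\Delta))$.

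Also, $w(\sigma)\ge1/20$ whenever $\sigma|\Delta|\le\bar\Delta/2$. Indeed, $k_\sigma^{2\lambda}\ge1/4$, and the integral of $k_{\sigma'}^{-2\lambda}$ over $[\sigma,2\sigma]$ is at least a quarter of that over $[0,\sigma]$. Let $I(\rho)$ be the initial piece of the move on which $|k_\sigma-1|\le\rho$. Then
$$E(z)\ge\frac{|\Delta|}{20}\int_{I(\rho)}A_q\,|dk|\qquad(\rho\le\bar\Delta/2). \tag{12}$$

Inequality (5) is equivalent to $E(z)\ge G$, where
$$G=\varphi(t)-\varphi(t_0)-\varphi'(t_0)\,q\Delta .$$
The function $\varphi$ is curved only on $W$. Hence
$$G\le C\eta r\,T(b)\,q|\Delta|\qquad\text{if }t_0\ge4\eta r. \tag{13}$$

**Step 2: an estimate along two sides of a rectangle.** Let $0\le\theta\le c_0\bar\Delta/2$. Suppose that $B\ge-\theta\psi_t/k^2$ holds on $[t_0,\min(t,\tau)]\times[1,1+\Delta]$ if $\Delta>0$, and on $[t,t_0]\times\{1\}$ if $\Delta<0$. We claim that (5) holds.

For $\Delta>0$, first increase $k$ and then $t$. By (11) with $q=0$,
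$$\omega\big(\psi(t_0,k)-\psi(b)\big)\ge\mu\Delta .$$
For $v\in(t_0,t]$, convexity in $t$, the hypothesis and (3) give
$$\omega\psi_t(v,k)\ge\omega\psi_t(\min(v,\tau),k)\ge\omega k^{-\lambda}e^{-\theta\bar\Delta}\varphi'(v)\ge\varphi'(v).$$
Integrating over $v$ and adding the previous inequality proves (5).

For $\Delta<0$, first decrease $t$ and then $k$. Put $v=\psi(b)-\psi(t,1)\ge0$. The hypothesis says that $\psi_{tk}\ge-(\lambda+\theta)\psi_t$ on the first leg, so $\psi_k(t,1)\le\mu+(\lambda+\theta)v$. Applying (11) with $q=0$ at $(t,1)$, we get
$$\omega\big(\psi(z)-\psi(b)\big)\ge-\omega v+\Delta\psi_k(t,1)\ge\mu\Delta-v\big(\omega-\lambda\Delta+\theta|\Delta|\big)\ge\mu\Delta-v .$$
Finally, $-v\ge\varphi(t)-\varphi(t_0)$, because $\varphi\le\psi(\cdot,1)$ with equality at $t_0$.

Taking $\theta=0$ proves the second part of the lemma. From now on, $\lambda<1$.

**Step 3: the form $S$ cannot be flat.** Differentiating the definitions gives
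$$\partial_tA_q-k^{-\lambda}D_q(k^\lambda B_q)=\lambda(1-\lambda)\psi_t/k^2 . \tag{14}$$
We deduce that, for some $\gamma>0$, every point $(t,1)$ satisfies
$$A_q\ge\gamma\psi\qquad\text{or}\qquad D_q(k^\lambda B_q)\le-\gamma\psi/t. \tag{15}$$
This holds for $q=0$ and all $t>0$. It also holds for all $q$ when $t$ is bounded below by a positive constant, on which $\gamma$ then depends.

In both situations, (8) gives $|t^2\partial_t^2A_q|\le C\psi$. Since $A_q\ge0$ at $((1-\varrho)t,1)$, Taylor's theorem gives $t\partial_tA_q\le A_q/\varrho+C\varrho\psi$ for $0<\varrho\le1/2$. If $A_q\le\varrho^2\psi$ and $\varrho$ is a small constant, then (14) and $t\psi_t\ge\psi$ imply the second alternative.

**Step 4: the form $S$ at low precision.** Let $0<t_0\le p_0$, and let $\mathcal N$ be the part of the domain with $|t-t_0|\le\zeta t_0$ and $|k-1|\le\zeta$. For a small constant $\zeta$ and all sufficiently small $p_0$, one of the following holds throughout $\mathcal N$:
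$$(\mathrm a)\ \ A\ge\gamma\psi(b)/2,\qquad\qquad(\mathrm b)\ \ B\ge0 .$$

By (8), the first alternative of (15) at $b$ gives (a). The second gives $\partial_k(k^\lambda B)\le-\gamma\psi(b)/(2t_0)$ on the box with $2\zeta$ in place of $\zeta$. Integrating from $k$ to $k+\zeta$ and using (9), we find on $\mathcal N$ that
$$k^\lambda B\ge\Big(\frac{\zeta\gamma}{2t_0}-C\Big)\psi(b)\ge0 .$$

Next, for any fixed $q_0>0$, we can decrease $p_0$ so that
$$A_q\ge q^2T/2\qquad\text{on }\mathcal N\text{ for }q\ge q_0. \tag{16}$$
This is immediate in case (b). By (9), it also holds wherever $T\ge C_1\psi$, for a large constant $C_1=C_1(q_0)$.

At the remaining points, use $\partial_tB=T_k+\lambda T/k=O(T)$ and $\psi(\varrho t,k)\le\varrho\psi(t,k)$. With (9), these give
$$B(t,k)\ge B(\varrho t,k)-C_\varrho\,tT\ge-(C\varrho+2C_\varrho C_1p_0)\psi .$$
Choose $\varrho$, and then $p_0$, so small that $B\ge-\gamma\psi(b)/4$. In case (a), this gives $A+2qB\ge0$, which proves (16).

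**Step 5: the lemma for $\hat t\le p_0/2$.** We take $\eta\le p_0/4$, so that $\tau\le p_0$. By (9), the hypothesis on $B$ in Step 2 holds with $\theta=C\tau$. Hence there is a constant $C_2\ge1$, independent of $p_0$ and $q_0$, such that (5) holds whenever $\bar\Delta\ge C_2\tau$.

Suppose that $\bar\Delta<C_2\tau$. We require $C_2p_0\le\zeta$ and $\eta\le1/(8C_2)$. From $r\le\bar\Delta$ and $\tau\le t_0+2\eta r$, it follows that
$$|\Delta|\le\zeta,\qquad r\le|\Delta|\le2C_2t_0,\qquad t_0\ge4\eta r .$$

Let $q\le q_0$, where $q_0\le\zeta/(2C_2)$. The rectangle spanned by $b$ and $z$ then lies in $\mathcal N$. In case (b), Step 2 applies with $\theta=0$. In case (a), (12) gives
$$\omega\big(\psi(t_0,k)-\psi(b)\big)\ge\mu\Delta+c\psi(b)\Delta^2 .$$
Put $H(k)=k^\lambda(\psi(t,k)-\psi(t_0,k))$. The difference $H(k)-H(1)$ is the integral of $k^\lambda B$ over the rectangle, so it is at least $-Cq_0\psi(b)\Delta^2$. Also, $|H(k)|\le C\psi(b)q|\Delta|/t_0\le Cq_0\psi(b)$. With (10), we obtain
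$$\omega\big(\psi(z)-\psi(b)\big)\ge\mu\Delta+H(1)+(c-Cq_0)\psi(b)\Delta^2 .$$
Since $H(1)\ge\varphi(t)-\varphi(t_0)$, this proves (5) for a small constant $q_0$. We now fix $q_0$, and then $p_0$.

If $q>q_0$, put $\rho=\zeta r/(2C_2)$. The piece $I(\rho)$ lies in $\mathcal N$, so (12) and (16) give $E(z)\ge crT(b)|\Delta|$. By (13), this is at least $G$ for small $\eta$.

**Step 6: the form $S$ at high precision.** For $t\ge p_0/8$ and $k\in[1/2,2]$, all derivatives of $\psi$ up to order four are $O(\psi)$. We claim that
$$A_0+A_1\ge c\psi\qquad\text{at every point }(t,1)\text{ with }t\ge p_0/4. \tag{17}$$

Since $A_{1/2}\ge0$, we have $T\le2(A_0+A_1)$. As $2B=A_1-A_0-T$, all coefficients of $S$ are $O(A_0+A_1)$. If $t/s\ge1/2$, then $T\ge c\psi$ by compactness, and (17) follows.

Otherwise, the segment $\{(\sigma t,\sigma):1/2\le\sigma\le2\}$ lies in the domain. Its direction is $q=t$. Choose $q'\in[0,1]$ with $|q-q'|=\delta$, and suppose that $A_0+A_1\le\varrho^2\psi$ at $\sigma=1$. On the segment, $A_q$ and $S(q,q')$ are nonnegative and have second derivatives $O(\psi)$. Their values at $\sigma=1$ are $O(\varrho^2\psi)$, so their first derivatives there are $O(\varrho\psi)$. Hence $D_q(k^\lambda B_q)=O(\varrho\psi)$. For small $\varrho$, this contradicts (15).

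**Step 7: the lemma for $\hat t>p_0/2$.** Now $t_0\ge p_0/4$. Suppose first that $A_1\ge A_0$ at $(\hat t,1)$. Let $\mathcal N'$ be the part of the domain within $\zeta'$ of $b$ in both coordinates. Choose $\zeta'$ small and $\eta\le\zeta'$. By (17) and (15), we have $A_1\ge c\psi(b)$ on $\mathcal N'$, and one of
$$A\ge c\psi(b),\qquad |\partial_k(k^\lambda B)|\ge c\psi(b) \tag{18}$$
holds throughout $\mathcal N'$.

Let $q\le q_1$ for a small constant $q_1\le\delta/6$. From $B\ge-A/\delta$ we get $A+2qB\ge A/2+q|B|$. In the second case of (18), $k^\lambda B$ is monotone along the move inside $\mathcal N'$, with slope at least $c\psi(b)/2$ in absolute value. In both cases, therefore,
$$\int_{I(\rho)}(A+2qB)\,|dk|\ge c\,q\rho^2\psi(b)\qquad\big(\rho\le\min(|\Delta|,\zeta')\big), \tag{19}$$
with $c$ independent of $q_1$.

If $|\Delta|\ge\zeta'$, take $\rho=\zeta'/2$. Then $E(z)\ge cq|\Delta|\psi(b)$, which is at least $G$ for small $\eta$, by (13).

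If $|\Delta|<\zeta'$, split $A_q=(A+2qB)+q^2T$ in (11). Use (19) with $\rho=|\Delta|/2$ for the first part, and the expansion of $w$ for the second. This gives
$$E(z)\ge cq|\Delta|^3\psi(b)+\tfrac12T(b)q^2\Delta^2-Cq^2|\Delta|^3\psi(b).$$
On the other hand, $G\le\frac12T(b)q^2\Delta^2+Cq^3|\Delta|^3\psi(b)$. Thus $E(z)\ge G$ once $q_1$ is small, and we fix $q_1$ accordingly.

Now let $q>q_1$, and put $v=\min(q,1-q,\delta/2)$. Narrow supermodularity gives
$$0\le S(q-v,q+v)=A_q-v^2T .$$
For $q$ close to one, we use instead that $A_q\ge A_1-C(1-q)\psi\ge cT$ on $\mathcal N'$. So $A_q\ge cT$ on $\mathcal N'$ for all $q>q_1$. Taking $\rho=\zeta'r/2$ in (12) gives $E(z)\ge crT(b)|\Delta|$. By (13), this is at least $G$ for small $\eta$.

Finally, suppose that $A_0>A_1$ at $(\hat t,1)$. Use the coordinate $k-t$ in place of $t$. This replaces $q$ by $1-q$, exchanges $A_0$ and $A_1$, replaces $B$ by $-B_1$, and preserves $T$ and $E(z)$. The argument above used only (11)–(13), narrow supermodularity, the bounds on derivatives, (17) and (18). These hold in the new coordinates, where (18) follows from (15) with $q=1$. We obtain (5) for $g=\varphi(1-(k-t))$, with $\mu=D_1\psi(b)$. ∎
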